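# Online-to-Confidence-Set Conversions with Fourth-Root Widths and Application to Sparse Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The online-to-confidence-set conversion of Abbasi-Yadkori, Pál and Szepesvári turns an online linear predictor with regret $B_n$ into a confidence ellipsoid whose widths grow as $B_n^{1/2}$. We give a conversion whose widths, in root mean square over the observed inputs, grow as $B_n^{1/4}$. It needs no further assumptions: the inputs may be chosen adaptively in any way. The new sets are convex, hold uniformly in time, and are contained in the original ellipsoids. For an $s$-sparse parameter in $\mathbb R^d$, the sum of the squared widths falls from $\tilde O(ds)$ to $\tilde O(d\sqrt s)$. We prove a matching lower bound for $s\le\sqrt{d/2}$, so the exponent $1/4$ is optimal. As an application, we obtain a sparse linear bandit algorithm that certifies the regret of each of its past decisions. With a bounded number of actions per round, its certificates are optimal up to logarithmic factors in the same range of $s$.

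## 1 Introduction

In a sequential experiment, each input may be chosen after looking at the earlier responses. When the experiment is over, one often wants an interval for the mean response of every input that was tried, such as every treatment given or every advertisement shown. If the $n$ inputs of a $d$-dimensional linear model are fixed in advance, least squares and a union bound give simultaneous intervals whose squared lengths sum to $O(d\log n)$. Under adaptive sampling these intervals are no longer valid.

The usual remedy is to project a confidence ellipsoid that does remain valid. The self-normalized ellipsoid of Abbasi-Yadkori et al. (2011) gives a sum of order $d^2$, up to logarithms. Abbasi-Yadkori et al. (2012) showed that any online predictor with square-loss regret $B_n$ yields an ellipsoid of squared radius about $B_n$, and hence a sum of order $dB_n$. Their conversion has since been extended to generalized linear models (Jun et al., 2017; Lee et al., 2024) and sharpened through likelihood ratios and mixtures (Emmenegger et al., 2023; Flynn et al., 2023; Kirschner et al., 2025; Clerico et al., 2025). In the linear model these results again bound the size of the set by an ellipsoid whose squared radius is linear in the regret. For a single direction, a loss of this order can be unavoidable (Lattimore, 2023).

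We show that this loss cannot occur at most of the observed inputs. Our conversion has a sum of squared widths of order $d\sqrt{B_n}$, up to logarithms, on every data sequence. The idea is that an input may depend on past noise but not on future noise. We therefore estimate its mean response from the observations that arrive *after* it, and use the online predictor only for the part that they leave unexplained. A deterministic inequality shows that the unexplained parts are small in total.

The estimates use a preconditioned form of the $W$-decorrelation recursion of Deshpande et al. (2018); see also Khamaru et al. (2021). Those works run the recursion for a fixed target and control its bias through conditions on the design, such as sufficient exploration. We restart it at every input and bound all the biases together, without any such condition. To our knowledge, no earlier guarantee for arbitrary adaptive inputs is sublinear in $B_n$.

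Our second contribution is a lower bound. For $s$-sparse parameters with $s\le\sqrt{d/2}$, every procedure that is valid under adaptive sampling has a worst-case sum of squared widths $\Omega(d\sqrt s)$. The optimal order thus lies strictly between the order $d$ for fixed designs and the order $ds$ for the ellipsoid.

Finally, we apply the conversion to linear bandits with $K$ adaptively chosen actions per round. The closest work is by Jin (2026), who showed that the minimax regret of the dense problem is of order $K^{1/4}\sqrt{dn}$ for $K\le d$ and $n\ge d^2$, up to logarithms. His method aggregates exponentially many predictors, one of which is accurate, and does not output narrower confidence sets. We ask instead for a valid bound on the regret of each individual decision, in the spirit of the policy certificates of Dann et al. (2019).

## 2 Online-to-Confidence-Set Conversion

Let $\{F_t\}$ be a filtration. In round $t$, the input $X_t\in\mathbb R^d$ and the prediction $\hat Y_t$ of an online algorithm are $F_t$-measurable. The response is $Y_t=\langle\theta_*,X_t\rangle+\eta_t$. The noise $\eta_t$ is $F_{t+1}$-measurable and, for a known $R>0$,
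$$\mathbf E[e^{\lambda\eta_t}\mid F_t]\le e^{\lambda^2R^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$
The regret of the online algorithm is
$$\rho_n(\theta)=\sum_{t=1}^n(\hat Y_t-Y_t)^2-\sum_{t=1}^n(\langle\theta,X_t\rangle-Y_t)^2 ,$$
and $B_n\ge0$ denotes a possibly data-dependent bound on $\rho_n(\theta_*)$.

Fix $\delta\in(0,1/4]$. Theorem 1 of Abbasi-Yadkori et al. (2012) states that, with probability at least $1-\delta$, the parameter $\theta_*$ belongs to all the sets
$$C_n^\circ=\Big\{\theta:\sum_{t=1}^n(\hat Y_t-\langle\theta,X_t\rangle)^2\le\beta_n^\circ\Big\},\qquad \beta_n^\circ=1+2B_n+32R^2\ln\frac{R\sqrt8+\sqrt{1+B_n}}{\delta}.$$
When $\|\theta_*\|_2\le E$, their regularized version adds $\|\theta\|_2^2$ to the left side and $E^2$ to the right side. We also work with such a bound $E$, and explain after the theorem how to do without it.

**Probes.** Let $D_t$ be a list of at most $K$ vectors that is $F_t$-measurable and contains $X_t$. Until Section 4 the reader may take $D_t=\{X_t\}$ and $K=1$. Write $\|x\|_A^2=x^\top Ax$, and put
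$$V_t=I+\sum_{i=1}^tX_iX_i^\top,\qquad w_t=\|X_t\|_{V_t^{-1}} .$$
A *probe* consists of a starting time $\tau$, a vector $x\in D_\tau$ and a number $\kappa\ge1$. Starting from $r_{\tau-1}=x$, it computes for $t\ge\tau$
$$k_t=\frac{\kappa}{1+\kappa w_t^2},\qquad \alpha_t=k_tX_t^\top V_t^{-1}r_{t-1},\qquad r_t=r_{t-1}-\alpha_tX_t. \tag{1}$$
Each weight $\alpha_t$ is $F_t$-measurable, and
$$x=\sum_{t=\tau}^n\alpha_tX_t+r_n .$$
Thus $\sum_t\alpha_tY_t$ estimates $\langle\theta_*,x-r_n\rangle$. We call $r_n$ the *residual*, and write it as $r_{\tau,n}(x)$ when the probe needs to be named.

**The confidence set.** Define
$$\beta_n=E^2+2B_n+8R^2\ln\frac2\delta,\qquad J_n=\Big\lceil\log_4\frac{\beta_n}{R^2}\Big\rceil,\qquad L_n=\ln\frac{4K(n+1)^2(J_n+2)^2}{\delta}.$$
We call $1,4,\dots,4^{J_n}$ the *scales*. Every number in $[1,\beta_n/R^2]$ is within a factor of two of a scale.

Let $C_n$ be the set of all $\theta$ with $\|\theta\|_2\le E$ that satisfy
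$$\sum_{t=1}^n(\hat Y_t-\langle\theta,X_t\rangle)^2\le2B_n+8R^2\ln\frac2\delta \tag{2}$$
and, for every probe with $\tau\le n$, $x\in D_\tau$ and $\kappa$ a scale,
$$\Big|\sum_{t=\tau}^n\alpha_t\,(Y_t-\langle\theta,X_t\rangle)\Big|\le R\sqrt{\kappa L_n}\,\|x\|_{V_\tau^{-1}}. \tag{3}$$
For Gaussian noise, the radius in (2) is that of Clerico et al. (2025, Theorem 2.4). The improvement in order comes from (3).

The set gives the interval $\{\langle\theta,x\rangle:\theta\in C_n\}$ for the mean response at $x$. We denote its half-width by $W_n(x)$, with $W_n(x)=0$ if $C_n$ is empty.

**Theorem 1 (Conversion with Fourth-Root Widths).** *Assume $\|\theta_*\|_2\le E$ and let $\Gamma_n=\max\{d,\sum_{t\le n}w_t^2\}$. With probability at least $1-\delta$, we have $\theta_*\in C_n$ for every $n$ at which $\rho_n(\theta_*)\le B_n$. Moreover, the following hold for every data sequence and every $n$.*

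*(a) The set $C_n$ is convex and is contained in $C_n^\circ$ and in its regularized version.*

*(b) The half-widths satisfy*
$$\sum_{t=1}^nW_n(X_t)^2\le4R\,\Gamma_n\sqrt{L_n\beta_n}.$$

*(c) For all $\theta,\theta'\in C_n$, the vector $v=(\theta-\theta')/2$ satisfies*
$$\sum_{t\le n:\,X_t\ne0}\frac{\langle v,X_t\rangle^4}{w_t^2}\le32R^2J_nL_n\,\beta_n .$$

We prove the theorem in Section 3.

The factor $\Gamma_n$ is essentially the dimension. Indeed, $1-w_t^2=\det V_{t-1}/\det V_t$, so if $\|X_t\|_2\le X$ for all $t$, then
$$\sum_{t=1}^nw_t^2\le\ln\det V_n\le d\ln(1+nX^2/d). \tag{4}$$

The construction takes polynomial time apart from the online algorithm. There are at most $nK(J_n+1)$ probes, and the endpoints of each interval are values of second-order cone programs.

The norm bound can be removed. Take $D_t=\{X_t\}$, drop the norm constraint and the term $E^2$, remove $I$ from $V_t$, and use pseudo-inverses. Every residual at time $t$ lies in the range of $V_t$, so the same proof gives coverage, $C_n\subseteq C_n^\circ$, (b) and (c). Only the estimate (4) is lost.

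Part (b) improves on the actual size of the original sets, whichever online algorithm is used.

**Proposition 2 (Size of the Ellipsoid).** *Suppose that $\rho_n(\theta_*)\le B_n$ for all $n$. With probability at least $1-\delta$, for all $n$, the squared half-widths of $C_n^\circ$ at $X_1,\dots,X_n$ sum to at least $\frac23B_n\operatorname{tr}(I-V_n^{-1})$. The same holds for the regularized version.*

The trace is at least $d/2$ as soon as $V_n\succeq2I$. The comparison is then between $dB_n$ and $d\sqrt{B_n}$, up to logarithms.

Part (c) halves the exponent of the regret in a second measure of size. If the inputs cycle through the basis vectors, an ellipsoid $\{\theta:\|\theta-c\|_{V_n}^2\le\beta\}$ contains pairs for which the sum in (c) is at least $\beta^2/2$.

For concrete rates we use two known regret bounds, valid when the inputs and $\theta$ lie in the unit ball. The SeqSEW algorithm (Gerchinovitz, 2011) satisfies
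$$\rho_n(\theta)\le c\,\big(1+\max_{t\le n}Y_t^2\big)\,s\ln(e+n)$$
whenever $\|\theta\|_0\le s$ and $s\ge1$, where $c$ is an absolute constant. The Vovk–Azoury–Warmuth forecaster satisfies
$$\rho_n(\theta)\le1+d\,\max_{t\le n}Y_t^2\,\ln(1+n/d)$$
(Cesa-Bianchi and Lugosi, 2006, Section 11.8). With $R=1$, we have $\max_{t\le n}|Y_t|\le1+\sqrt{2\ln(2n/\delta)}$ with probability at least $1-\delta$. Substituting into Theorem 1 gives the next result, where $\tilde O$ hides powers of $\ln(nd/\delta)$.

**Corollary 3 (Sparse and Dense Parameters).** *Let $R=E=K=1$, $\|X_t\|_2\le1$ and $\|\theta_*\|_0\le s$. With SeqSEW, for each $n$, with probability at least $1-2\delta$, all the intervals cover their targets and*
$$\sum_{t=1}^nW_n(X_t)^2=\tilde O(d\sqrt s).$$
*Without sparsity, the Vovk–Azoury–Warmuth forecaster gives $\tilde O(d^{3/2})$ in polynomial time.*

The sparse rate cannot be improved. Call an instance *admissible* if $\|\theta_*\|_0\le s$, $\|\theta_*\|_2\le1$, each $\eta_t$ is standard normal given $F_t$, and the inputs are chosen in the unit ball by a possibly randomized adaptive rule.

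**Theorem 4 (Lower Bound).** *Let $s\ge64$, $d\ge2s^2$ and $n\ge ds$. Let $I_1,\dots,I_n$ be intervals computed from $(X_t,Y_t)_{t\le n}$. Suppose that $\Pr[\langle\theta_*,X_t\rangle\in I_t]\ge3/4$ for each $t$ and each admissible instance. Then, on some admissible instance,*
$$\mathbf E\sum_{t=1}^n|I_t|\ge\frac{s^{1/4}\sqrt{dn}}{512}\qquad\text{and}\qquad\mathbf E\sum_{t=1}^n|I_t|^2\ge\frac{d\sqrt s}{512^2}.$$

The proof is in Appendix C. The theorem assumes only that each interval is valid on its own. Together with the regret bound of SeqSEW, it shows that no conversion can replace $\sqrt{\beta_n}$ in Theorem 1(b) by a smaller power of $\beta_n$.

## 3 Proof of Theorem 1

We use Lemma 9 from Appendix A and two deterministic facts about the recursion (1). The first is the telescoping argument of Deshpande et al. (2018), carried out in a changing norm.

**Proposition 5 (Small Weights).** *Every probe satisfies $\sum_{t\ge\tau}\alpha_t^2\le\frac\kappa2\|x\|_{V_\tau^{-1}}^2$.*

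*Proof.* Since $1/k_t=1/\kappa+w_t^2$,
$$\|r_t\|_{V_t^{-1}}^2=\|r_{t-1}\|_{V_t^{-1}}^2-\frac{2\alpha_t^2}{k_t}+\alpha_t^2w_t^2\le\|r_{t-1}\|_{V_t^{-1}}^2-\frac2\kappa\alpha_t^2 .$$
Also $\|r_t\|_{V_{t+1}^{-1}}\le\|r_t\|_{V_t^{-1}}$. Summing over $t\ge\tau$ proves the claim. $\square$

The second fact concerns all starting times at once. It is related to the energy inequalities for adaptive filters (Hassibi et al., 1996).

**Proposition 6 (Small Residuals).** *For every $\kappa$ and $n$,*
$$\sum_{\tau=1}^nr_{\tau,n}(X_\tau)\,r_{\tau,n}(X_\tau)^\top\preceq\frac{V_n}{2\kappa}.$$

*Proof.* In round $t$, every active probe multiplies its residual by the same matrix
$$A_t=I-k_tX_tX_t^\top V_t^{-1}.$$
Let $M_n$ denote the left side of the claim. Then $M_0=0$ and $M_t=A_t(M_{t-1}+X_tX_t^\top)A_t^\top$. Direct calculation gives
$$A_tX_t=\frac{k_t}{\kappa}X_t,\qquad A_tV_tA_t^\top=V_t-k_t^2\Big(\frac2\kappa+w_t^2\Big)X_tX_t^\top .$$
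Suppose that $2\kappa M_{t-1}\preceq V_{t-1}$. Since $V_{t-1}\preceq V_t$,
$$2\kappa M_t\preceq A_tV_tA_t^\top+\frac{2k_t^2}{\kappa}X_tX_t^\top\preceq V_t .$$
The claim follows by induction. $\square$

*Proof of Theorem 1.* **Coverage.** Put $e_t=\hat Y_t-\langle\theta_*,X_t\rangle$ and $S_n=\sum_{t\le n}e_t^2$. Expanding the squares in the regret gives
$$S_n=\rho_n(\theta_*)+2\sum_{t=1}^ne_t\eta_t. \tag{5}$$
Apply Lemma 9 with $Z_t=e_t/(2R^2)$. With probability at least $1-\delta/2$, for all $n$,
$$2\sum_{t=1}^ne_t\eta_t\le\frac{S_n}2+4R^2\ln\frac2\delta .$$
On this event $\theta_*$ satisfies (2) whenever $\rho_n(\theta_*)\le B_n$.

Next fix $\tau\ge1$, a position in the list $D_\tau$ with vector $x$, and $\kappa=4^j$ with $j\ge0$. Set
$$\ell=\ln\frac{4K\tau(\tau+1)(j+1)(j+2)}{\delta},\qquad u=\frac\kappa2\|x\|_{V_\tau^{-1}}^2 .$$
The number $u$ is $F_\tau$-measurable. If $u=0$, all weights vanish and (3) is trivial. Apply Lemma 9 with $Z_t=\pm\alpha_t\sqrt{2\ell/(R^2u)}$ when $t\ge\tau$ and $u>0$, and with $Z_t=0$ otherwise. Proposition 5 gives $\frac{R^2}2\sum_tZ_t^2\le\ell$. Hence, except with probability $2e^{-\ell}$, for all $n\ge\tau$,
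$$\Big|\sum_{t=\tau}^n\alpha_t\eta_t\Big|\le R\sqrt{2u\ell}=R\sqrt{\kappa\ell}\,\|x\|_{V_\tau^{-1}} .$$
These failure probabilities sum to at most $\delta/2$. Since $\ell\le L_n$ when $\tau\le n$ and $j\le J_n$, the parameter $\theta_*$ satisfies all the constraints (3).

**Part (a).** Each constraint is convex. The inclusions follow from $\|\theta\|_2\le E$ and from $8\ln(2/\delta)\le32\ln(1/\delta)$.

**Part (b).** Let $\theta,\theta'\in C_n$, $v=(\theta-\theta')/2$ and $b=R\sqrt{L_n}$. By the triangle inequality, the norm constraint and (2) give $\|v\|_{V_n}^2\le\beta_n$. Subtracting the constraints (3) for $\theta$ and $\theta'$, and using $\sum_t\alpha_tX_t=x-r_{\tau,n}(x)$, gives
$$|\langle v,x\rangle|\le b\sqrt\kappa\,\|x\|_{V_\tau^{-1}}+|\langle v,r_{\tau,n}(x)\rangle|. \tag{6}$$
By Cauchy–Schwarz, for every $x\in D_\tau$ and every scale $\kappa$,
$$W_n(x)\le b\sqrt\kappa\,\|x\|_{V_\tau^{-1}}+\sqrt{\beta_n}\,\|r_{\tau,n}(x)\|_{V_n^{-1}}. \tag{7}$$
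Taking the trace against $V_n^{-1}$ in Proposition 6 yields
$$\sum_{\tau=1}^n\|r_{\tau,n}(X_\tau)\|_{V_n^{-1}}^2\le\frac d{2\kappa}.$$
The triangle inequality in $\mathbb R^n$ now gives
$$\sum_{t=1}^nW_n(X_t)^2\le\Gamma_n\Big(b\sqrt\kappa+\sqrt{\beta_n/(2\kappa)}\Big)^2 .$$

Let $\kappa_*=\sqrt{\beta_n/2}\,/\,b$, which is at most $\beta_n/R^2$. If $\kappa_*\ge1$, choose a scale within a factor of two of $\kappa_*$. The right side is then at most $\frac92\Gamma_nb\sqrt{\beta_n/2}\le4\Gamma_nb\sqrt{\beta_n}$. If $\kappa_*<1$, use $W_n(X_t)\le\sqrt{\beta_n}\|X_t\|_{V_n^{-1}}$ instead. It bounds the sum by $d\beta_n\le\sqrt2\,d\,b\sqrt{\beta_n}$.

**Part (c).** For rounds with $X_t\ne0$, put $\xi_t=|\langle v,X_t\rangle|$ and $z_t=\xi_t/w_t$. We must bound $\sum_t\xi_t^2z_t^2$. We know that $\sum_t\xi_t^2\le\beta_n$ and that $z_t\le\|v\|_{V_t}\le\sqrt{\beta_n}\le2^{J_n}b$.

The rounds with $z_t\le2b$ contribute at most $4b^2\beta_n$. Every other round belongs to one of the sets
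$$T_j=\{t:2^{j+1}b<z_t\le2^{j+2}b\},\qquad0\le j\le J_n-2 .$$
For $t\in T_j$, inequality (6) with $\kappa=4^j$ gives $\xi_t\le2|\langle v,r_{t,n}(X_t)\rangle|$. Proposition 6 then gives $\sum_{t\in T_j}\xi_t^2\le2\beta_n/\kappa$. Since $z_t^2\le16b^2\kappa$ on $T_j$, this set contributes at most $32b^2\beta_n$. Adding the contributions proves (c). $\square$

*Proof of Proposition 2.* Apply Lemma 9 with $Z_t=e_t/(4R^2)$ and use (5). With probability at least $1-\delta$, for all $n$,
$$S_n\le\tfrac43\big(B_n+8R^2\ln(1/\delta)\big)\le\tfrac23\beta_n^\circ .$$
So, for either set, the minimum of the defining quadratic is at least $\beta_n^\circ/3\ge\frac23B_n$ below the threshold. Completing the square gives an ellipsoid with at least this squared radius, with matrix $V_n-I$ for $C_n^\circ$ and $V_n$ for the regularized version. The squared half-widths sum to the squared radius times $\operatorname{rank}(V_n-I)$ in the first case, and times $\operatorname{tr}(I-V_n^{-1})$ in the second. The rank is at least the trace. $\square$

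## 4 Application to Sparse Stochastic Linear Bandits

We first describe certificates for bandit algorithms, then give an algorithm based on $C_n$, and finally bound its certificates from above and below.

### 4.1 Stochastic Linear Bandits with Certificates

In round $t$ the learner receives a set $D_t$ of at most $K$ actions, which may depend on the past and on $\theta_*$. It picks $X_t\in D_t$ and observes the reward $Y_t$. Throughout this section $R=E=1$ and all actions lie in the unit ball.

After round $n$, the learner reports *certificates* $\varepsilon_1,\dots,\varepsilon_n\ge0$. They are *valid* if
$$\max_{x\in D_t}\langle\theta_*,x-X_t\rangle\le\varepsilon_t\qquad\text{for every }t\le n .$$
The sum of valid certificates bounds the regret. The certificates also show which individual decisions were nearly optimal, and a bound on total regret does not.

The analysis of the optimistic algorithm by Abbasi-Yadkori et al. (2012) supplies certificates with sum $\tilde O(\sqrt{dB_nn})$. For sparse parameters this is $\tilde O(\sqrt{dsn})$.

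### 4.2 Exploration for Later Certification

A certificate must also cover the actions that were not played. We therefore randomize, using inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) on predictions with a small bonus.

Let $\bar y_t(x)$ be the prediction that the online algorithm would make on input $x$ in round $t$, clipped to $[-1,1]$. We build $C_n$ from a deterministic number $B_n=B$ and abbreviate $\beta=\beta_n$ and $L=L_n$. The algorithm, shown in Figure 1, has parameters $\kappa$ and $\mu$.

> **for** $t=1,\dots,n$ **do**
>
> 1. If some $x\in D_t$ has $\kappa\|x\|_{V_{t-1}^{-1}}^2>1$, let $p_t$ be the point mass on one such $x$. Call the round *forced*.
> 2. Otherwise call the round *free*. Put $b_t(x)=2\sqrt{\kappa L}\,\|x\|_{V_{t-1}^{-1}}$ and $U_t(x)=\bar y_t(x)+b_t(x)$. Let $p_t(x)=\mu/(\nu_t-U_t(x))$, where $\nu_t>\max_xU_t(x)$ is chosen so that $p_t$ sums to one.
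> 3. Play $X_t\sim p_t$ and pass $(X_t,Y_t)$ to the online algorithm.
>
> **end for**
>
> Report $\varepsilon_t=\max\{\langle\theta,x-X_t\rangle:\theta\in C_n,\ x\in D_t\}$, or $\varepsilon_t=2$ if $C_n$ is empty.

Figure 1: A bandit algorithm with certificates

### 4.3 Analysis of the Certificates

**Theorem 7 (Size of the Certificates).** *Let $n\ge4$ and $\delta\le1/n$. Suppose that $\Pr[\rho_n(\theta_*)\le B]\ge1-\delta$ and $K\le\beta$. Put $\Gamma=d\ln(1+n/d)$, let $\kappa$ be a scale within a factor of two of $\sqrt{K\beta}$, and let*
$$\mu=\sqrt{\frac{\beta(1+6\Gamma/\kappa)}{Kn}} .$$
*Then the certificates are valid with probability at least $1-2\delta$, and*
$$\mathbf E\sum_{t=1}^n\varepsilon_t\le26\,(K\beta)^{1/4}\sqrt{L\Gamma n}+5\sqrt{K\beta n}.$$

The proof is in Appendix B. With SeqSEW we may take $s\le B=\tilde O(s)$. For $K\le s\le d\le n$ the bound becomes
$$\tilde O\big((Ks)^{1/4}\sqrt{dn}\big).$$
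This improves on the optimistic certificates by a factor of $(s/K)^{1/4}$, up to logarithms. For bounded $K$ and $s\le\sqrt{d/2}$, the rate is optimal.

**Theorem 8 (Lower Bound for Certificates).** *Let $s\ge64$, $d\ge2s^2$, $n\ge ds$ and $K=2$. Suppose that an algorithm's certificates are valid with probability at least $7/8$ on every problem with an $s$-sparse parameter and standard normal noise. Then on some such problem*
$$\mathbf E\sum_{t=1}^n\varepsilon_t\ge\frac{s^{1/4}\sqrt{dn}}{256}.$$

The proof is in Appendix C. With two actions, regret alone can be kept to $\tilde O(\sqrt{sn})$ by combining SeqSEW with the reduction of Foster and Rakhlin (2020). Certifying each decision is therefore polynomially more expensive than achieving low regret.

## 5 Conclusion

Adding polynomially many linear constraints to the online-to-confidence-set ellipsoid reduces the dependence of its widths on the regret from a square root to a fourth root. The gain holds on average over the observed inputs, for every online predictor and every adaptive design, and the exponent is optimal.

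The result has two limits. First, the new constraints use observations made from the time an input is presented, so we claim no gain at a fresh input. In particular, the regret rate $\sqrt{dsn}$ for unrestricted action sets stays unchanged, as it must (Lattimore and Szepesvári, 2020, Section 24.3). Second, our bounds match only for $s\le\sqrt{d/2}$. For dense parameters they place the optimal sum of squared widths between $d^{5/4}$ and $d^{3/2}$, up to logarithms. The exact order in that case remains open.

## A Martingale Inequalities

The first lemma is standard.

**Lemma 9 (Time-Uniform Tail Bound).** *Let each $Z_t$ be $F_t$-measurable and let $\ell>0$. With probability at least $1-e^{-\ell}$, for all $n$,*
$$\sum_{t=1}^nZ_t\eta_t\le\frac{R^2}2\sum_{t=1}^nZ_t^2+\ell .$$

*Proof.* The process $\exp\big(\sum_{t\le n}(Z_t\eta_t-R^2Z_t^2/2)\big)$ is a nonnegative supermartingale that starts at one. Apply Ville's maximal inequality. $\square$

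The second lemma extends the trace form of Proposition 6 to actions that could have been played.

**Lemma 10 (Residuals of Unplayed Actions).** *Suppose that, given the past and $D_t$, the input $X_t$ is drawn from a distribution $p_t$ on $D_t$. Fix $\kappa\ge1$ and put*
$$c_t(x)=\frac{\kappa}{1+(\kappa+1)\|x\|_{V_{t-1}^{-1}}^2}.$$
*Then*
$$\mathbf E\sum_{t=1}^n\sum_{x\in D_t}p_t(x)\,c_t(x)\,\|r_{t,n}(x)\|_{V_n^{-1}}^2\le d\ln(1+n/d).$$

*Proof.* By the Sherman–Morrison formula, the matrix $A_t$ of Proposition 6 equals $I-c_t(X_t)X_tX_t^\top V_{t-1}^{-1}$. Define
$$Q_t=\sum_xp_t(x)c_t(x)xx^\top,\qquad M_0=0,\qquad M_t=A_t(M_{t-1}+Q_t)A_t^\top .$$
The double sum in the lemma equals $\operatorname{tr}(V_n^{-1}M_n)$. We track the potential
$$\Phi_t=\operatorname{tr}f\big(V_t^{-1/2}M_tV_t^{-1/2}\big),\qquad f(u)=e^u-1 .$$

Fix $t$, and for any matrix $G$ write $\tilde G=V_{t-1}^{-1/2}GV_{t-1}^{-1/2}$. Let $\mathbf E_t$ be the conditional expectation over the draw of $X_t$. Put
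$$P=c_t(X_t)V_{t-1}^{-1/2}X_tX_t^\top V_{t-1}^{-1/2},\qquad N=\tilde M_{t-1}+\tilde Q_t .$$
Then $P\succeq0$, $\operatorname{tr}P\le1$ and $\mathbf E_tP=\tilde Q_t$. The matrix $N$ is determined before the draw, and $\tilde M_t=(I-P)N(I-P)$.

Since $M_t^{1/2}V_t^{-1}M_t^{1/2}\preceq M_t^{1/2}V_{t-1}^{-1}M_t^{1/2}$ and $f$ is increasing, we have $\Phi_t\le\operatorname{tr}f(\tilde M_t)$. For any vector $u$ with $\|u\|_2\le1$, Jensen's inequality and $f(0)=0$ give $f(u^\top Nu)\le u^\top f(N)u$. Apply this to $u=(I-P)v$ and sum over an orthonormal eigenbasis $\{v\}$ of $\tilde M_t$. As $f(N)\succeq0$, we obtain
$$\Phi_t\le\operatorname{tr}\big(f(N)(I-P)^2\big)\le\operatorname{tr}\big(f(N)(I-P)\big).$$
Therefore
$$\mathbf E_t\Phi_t\le\operatorname{tr}f(N)-\operatorname{tr}\big(f(N)\tilde Q_t\big).$$
Convexity of the trace exponential gives
$$\Phi_{t-1}=\operatorname{tr}f(N-\tilde Q_t)\ge\operatorname{tr}f(N)-\operatorname{tr}\big(e^N\tilde Q_t\big).$$
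Subtracting, we get $\mathbf E_t\Phi_t-\Phi_{t-1}\le\operatorname{tr}\tilde Q_t\le1$, and so $\mathbf E\Phi_n\le n$. By Jensen's inequality, $f\big(\mathbf E\operatorname{tr}(V_n^{-1}M_n)/d\big)\le n/d$, which is the claim. $\square$

## B Proof of Theorem 7

By Theorem 1, the event $\mathcal G=\{\theta_*\in C_n\}$ has probability at least $1-2\delta$. On this event all certificates are valid. We always have $0\le\varepsilon_t\le2$, so the complement of $\mathcal G$ contributes at most $4n\delta\le4$ to the expected sum.

**Forced rounds.** Write $\omega_t=\|X_t\|_{V_{t-1}^{-1}}$, so that $w_t^2=\omega_t^2/(1+\omega_t^2)$. A forced round has $w_t^2\ge1/(2\kappa)$. By (4), there are at most $2\kappa\Gamma$ such rounds. They contribute at most
$$2\min\{n,2\kappa\Gamma\}\le2\sqrt{2\kappa\Gamma n}.$$

**Free rounds.** For $x\in D_t$ define
$$q_t(x)=|\bar y_t(x)-\langle\theta_*,x\rangle|+2\sqrt\beta\,\|r_{t,n}(x)\|_{V_n^{-1}},\qquad H_t=\sum_xp_t(x)q_t(x)^2 .$$
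On $\mathcal G$, inequality (7) shows that every $\theta\in C_n$ satisfies
$$|\langle\theta,x\rangle-\bar y_t(x)|\le b_t(x)+q_t(x).$$
The inequality between arithmetic and geometric means gives $q_t(x)\le\mu/p_t(x)+H_t/(4\mu)$. We also have $U_t(x)+\mu/p_t(x)=\nu_t$ for every $x\in D_t$. Hence
$$\langle\theta,x\rangle\le\nu_t+\frac{H_t}{4\mu},\qquad\langle\theta,X_t\rangle\ge\nu_t-\frac{2\mu}{p_t(X_t)}-2b_t(X_t)-\frac{H_t}{4\mu}.$$
It follows that, on $\mathcal G$,
$$\varepsilon_t\le\frac{2\mu}{p_t(X_t)}+2b_t(X_t)+\frac{H_t}{2\mu}. \tag{8}$$
The right side is nonnegative, so we may take its expectation without restricting to $\mathcal G$. We sum each of its terms over the free rounds.

The first term contributes at most $2\mu Kn$, because the conditional mean of $1/p_t(X_t)$ is $|D_t|$.

In a free round $\omega_t\le1$, so $\omega_t^2\le2w_t^2$. By Cauchy–Schwarz and (4), the second term contributes at most $4\sqrt{2\kappa L\Gamma n}$.

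For the third term, note that clipping does not increase the prediction error and bounds it by two. Constraint (2) holds for $\theta_*$ on $\mathcal G$, and $\beta\ge16$. Thus
$$\mathbf E\sum_t\sum_xp_t(x)\big(\bar y_t(x)-\langle\theta_*,x\rangle\big)^2=\mathbf E\sum_t\big(\bar y_t(X_t)-\langle\theta_*,X_t\rangle\big)^2\le\beta+8n\delta\le2\beta .$$
In a free round $c_t(x)\ge\kappa/3$ for all $x\in D_t$. Lemma 10 therefore gives
$$\mathbf E\sum_{t\text{ free}}H_t\le4\beta+\frac{24\beta\Gamma}{\kappa}.$$

Collecting the terms and substituting $\mu$, we obtain
$$\mathbf E\sum_{t=1}^n\varepsilon_t\le4+6\sqrt{2\kappa L\Gamma n}+4\sqrt{K\beta n(1+6\Gamma/\kappa)} .$$
The theorem follows from $\frac12\sqrt{K\beta}\le\kappa\le2\sqrt{K\beta}$, $L\ge1$ and $4\le\sqrt{K\beta n}$. $\square$

## C Proofs of Theorems 4 and 8

Both theorems follow from one construction. It consists of a single instance with zero parameter in which any chosen round could be hiding a nonzero mean response.

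**Lemma 11 (Hidden Responses).** *Let $s\ge64$, $d\ge2s^2$ and $n\ge ds$. There exist an admissible instance $P_0$ with $\theta_*=0$, an integer $n_1\le n$, and a number $\Delta>0$ with $n_1\Delta\ge s^{1/4}\sqrt{dn}/128$, such that the following holds. For every $\tau\le n_1$ and every sign $\zeta\in\{-1,1\}$, there is a mixture $P$ of admissible instances for which*

*(i) the laws of $(X_t,Y_t)_{t\le n}$ under $P$ and $P_0$ are within total variation distance $0.09$;*

*(ii) $P[\zeta\langle\theta_*,X_\tau\rangle\ge\Delta]\ge0.86$.*

The mixture gathers many weak nonzero coordinates into the input $X_\tau$ and then stops measuring them. Its choices depend on the noise in such a way that they appear uniformly random. Jin (2026) also hides an input aligned with the parameter among inputs that look alike, using a different construction.

*Proof.* **Parameters.** Let $g$ be the largest power of two with $g^2\le s$. Then $g\ge8$ and $g>\sqrt s/2$. Put
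$$h=\Big\lfloor\frac d{2g^3}\Big\rfloor,\quad n_0=g^4h,\quad m=\Big\lfloor\frac n{n_0}\Big\rfloor,\quad n_1=mn_0,\quad\gamma=\frac1{4\sqrt g},\quad\Delta=\frac1{32\sqrt m}.$$
The assumptions give $h\ge g$, $d\sqrt s/8\le n_0\le d\sqrt s/2$, $m\ge g$ and $n_1\ge n/2$. Hence $n_1\Delta=\sqrt{n_1n_0}/32\ge s^{1/4}\sqrt{dn}/128$.

**The instance $P_0$.** Fill an array of $g^3$ rows and $h$ columns with distinct coordinates of $\mathbb R^d$. Divide the rows into $g^2$ *lanes* of $g$ rows each. Give each lane its own reserve of $gh$ further coordinates. This uses $2g^3h\le d$ coordinates. Let $H$ be a Hadamard matrix of order $g^3$.

There are $g$ epochs, each with three steps.

1. *Shuffle.* Permute the entries of each row uniformly and independently.
2. *Measure.* For each column, with entries $a(1),\dots,a(g^3)$, and each $i\le g^3$, present the unit vector $g^{-3/2}\sum_pH_{ip}\mathbf e_{a(p)}$ for $m$ rounds. Here $\mathbf e_a$ is the $a$th basis vector.
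3. *Retire.* In each column and each lane, choose one of the $g$ entries uniformly and replace it by the next coordinate of the lane's reserve.

This takes $n_1$ rounds. All later inputs are zero.

By orthogonality, the responses of an epoch are equivalent to two independent pieces of data. The first consists of independent *readings* $N(\sqrt m\,\theta_{*,a},1)$, one for each coordinate $a$ in the array. The second is pure noise, which we may ignore. Each coordinate has at most $g$ readings in total. We treat all shuffles and retirements as observed, which can only increase total variation distances.

**The random parameter.** Let round $\tau$ belong to epoch $j$, column $c$ and Hadamard row $i$. Draw the shuffles and retirements of the epochs before $j$ in advance, as under $P_0$, and condition on them. All bounds below hold for each outcome.

The lanes are treated independently. Fix a lane, and let $\mathcal A$ be the set of its $gh$ coordinates in the array at the start of epoch $j$. With probability $2/3$ the lane is *empty*, and $\theta_*$ vanishes on it. Otherwise it has a single nonzero coordinate $a$, uniform in $\mathcal A$, with
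$$\theta_{*,a}=\zeta H_{ip}\,\gamma/\sqrt m ,$$
where $p$ is the row of $a$. Then $\|\theta_*\|_0\le g^2\le s$ and $\|\theta_*\|_2^2\le g/(16m)\le1$.

For each $a\in\mathcal A$, let $\Lambda_a$, $\Lambda_a'$ and $\Lambda_a''$ be the likelihood ratios of this value against zero, for the readings of $a$ before, during and after epoch $j$, respectively. Let $S\subset\mathcal A$ be the set of $g$ coordinates that the shuffle of epoch $j$ puts in column $c$. Let $z\in S$ be the one retired at the end of that epoch. Writing $u\wedge v=\min\{u,v\}$, define
$$y=\frac1{3g}\sum_{a\in S}(\Lambda_a\wedge1),\qquad\bar y=\frac1{3gh}\sum_{a\in\mathcal A}(\Lambda_a\wedge1),$$
$$y'=\frac13(\Lambda_z\wedge1)(\Lambda_z'\wedge1),\qquad\bar y'=\frac1{3g}\sum_{a\in S}(\Lambda_a\wedge1)(\Lambda_a'\wedge1).$$
All four numbers lie in $[0,1/3]$. The mean of $y$ over a uniform shuffle is $\bar y$, and the mean of $y'$ over a uniform $z$ is $\bar y'$.

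**The adaptive rule.** We change only the lane's shuffle in epoch $j$ and the choice of $z$.

- Suppose the lane has the nonzero coordinate $a$. With probability $1\wedge(1/\Lambda_a)$, *mark* $a$ and draw the shuffle conditionally on $a\in S$. If $a$ is marked, then after the measurements force $z=a$ with probability $1\wedge(1/\Lambda_a')$. All remaining choices are uniform.
- Suppose the lane is empty. Draw the shuffle, and later $z$, with the following densities relative to the uniform laws:
$$\frac{\frac23+\bar y-y}{\frac23}\qquad\text{and}\qquad\frac{\frac23+\bar y-y+\bar y'-y'}{\frac23+\bar y-y}.$$
Both are nonnegative and have mean one.

Every choice uses only readings that have already been made. So, for each value of $\theta_*$, this is an admissible instance.

**Proof of (i).** We compute the density $F$ of one lane's data relative to $P_0$. An empty lane contributes $\frac23+\bar y-y+\bar y'-y'$. A nonzero coordinate $a$ contributes $1/(3gh)$ times the sum of three terms:
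$$(\Lambda_a-1)_+\Lambda_a'\Lambda_a''\qquad\text{(unmarked)},$$
$$h\,\mathbf 1\{a\in S\}\,(\Lambda_a\wedge1)(\Lambda_a'-1)_+\Lambda_a''\qquad\text{(marked, not forced out)},$$
$$gh\,\mathbf 1\{z=a\}\,(\Lambda_a\wedge1)(\Lambda_a'\wedge1)\qquad\text{(marked and forced out)}.$$
In the last case $\Lambda_a''=1$, because $a$ is never measured again. Summed over $a$, the last case contributes exactly $y'$, which cancels the term $-y'$ of the empty lane.

Put $\psi(u,v)=(u-1)+(u-1)_+(v-1)$. Using $u\wedge1=u-(u-1)_+$, we obtain
$$F-1=\frac1{3gh}\sum_{a\in\mathcal A}\psi(\Lambda_a,\Lambda_a'\Lambda_a'')+\frac1{3g}\sum_{a\in S}(\Lambda_a\wedge1)\,\psi(\Lambda_a',\Lambda_a''). \tag{9}$$

Under $P_0$, condition on all shuffles and retirements. The likelihood ratios are then independent with mean one, and a ratio based on $T$ readings has second moment $e^{T\gamma^2}$. Let $u$ and $v$ be independent ratios based on $T_1$ and $T_2$ readings, with $T_1+T_2\le g$. Then $\mathbf E\psi(u,v)=0$ and
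$$\mathbf E\psi(u,v)^2\le\operatorname{Var}(u)\,\mathbf Ev^2=(e^{T_1\gamma^2}-1)e^{T_2\gamma^2}\le T_1\gamma^2e^{1/16}.$$
Each sum in (9) thus has independent centered terms, with $T_1\le g$ in the first and $T_1=1$ in the second. Since $h\ge g$, each of the two parts of (9) has second moment at most $e^{1/16}/(144g^2)$. Hence
$$\mathbf E_0(F-1)^2\le\frac{e^{1/16}}{36g^2}\le\frac{0.03}{g^2}.$$
The $g^2$ lanes are independent under both laws. The $\chi^2$-divergence of the full data is therefore at most $e^{0.03}-1$, and the total variation distance is at most $\frac12\sqrt{e^{0.03}-1}<0.09$.

**Proof of (ii).** Given that $a$ is the nonzero coordinate of its lane, it is marked with probability
$$\mathbf E_0[\Lambda_a\wedge1]=1-\tfrac12\mathbf E_0|\Lambda_a-1|\ge1-\tfrac12\sqrt{e^{1/16}-1}\ge\tfrac34 .$$
So each lane independently contains a marked coordinate with probability at least $1/4$. By Hoeffding's inequality, at least $g^2/8$ lanes do, except with probability $e^{-g^2/32}\le e^{-2}<0.14$.

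Shuffling does not change the row of a coordinate. Each nonzero coordinate in column $c$ therefore adds $g^{-3/2}\gamma/\sqrt m=1/(4g^2\sqrt m)$ to $\zeta\langle\theta_*,X_\tau\rangle$, and the other coordinates add nothing. With $g^2/8$ marked coordinates, the total is at least $\Delta$. $\square$

*Proof of Theorem 4.* Fix $\tau\le n_1$ and apply Lemma 11 with $\zeta=1$. Coverage and (ii) give $P[\sup I_\tau\ge\Delta]\ge0.75-0.14$. By (i), $P_0[\sup I_\tau\ge\Delta]\ge0.52$. Coverage under $P_0$ gives $P_0[0\in I_\tau]\ge0.75$. Hence $P_0[|I_\tau|\ge\Delta]\ge1/4$. Summing over $\tau\le n_1$ proves the first bound. The second follows by Cauchy–Schwarz. $\square$

*Proof of Theorem 8.* Generate regression data $(x_t,y_t)$ as in Lemma 11 and offer the actions $D_t=\{x_t,-x_t\}$. If the learner plays $\pm x_t$, return $\pm y_t$. This is a bandit problem with standard normal noise. The learner's actions and certificates are randomized functions of the regression data, so (i) applies to them.

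Fix $\tau\le n_1$ and a sign $\zeta$. Consider the event that the learner plays $-\zeta x_\tau$ in round $\tau$ and reports $\varepsilon_\tau<2\Delta$. On this event, either the certificate is invalid or the event in (ii) fails. Its probability is thus at most $1/8+0.14$ under $P$, and at most $1/8+0.23$ under $P_0$.

Adding the two signs gives $P_0[\varepsilon_\tau\ge2\Delta]\ge1/4$. Therefore
$$\mathbf E_0\sum_{t=1}^n\varepsilon_t\ge\frac{n_1\Delta}2\ge\frac{s^{1/4}\sqrt{dn}}{256}.\qquad\square$$
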